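# An Elementary Proof of the Convergence Rates for Functional Quadratic Regression

Claude

*Autonomous unpublished manuscript*

## Summary

Yao & Müller (2010) bounded the errors of the principal component estimators in functional quadratic regression, for noisy predictors observed sparsely or densely. We give a self-contained proof of these bounds that uses no uniform convergence theory for surface smoothers, no Fourier inversion and no resolvents. One least squares inequality controls all four smoothers, and the bandwidth-dependent factor in the bounds improves to $n^{-1/4}$. We assume the normal equations, twice differentiable mean and covariance functions, and moment and design conditions, some of which are missing from the original statement. The original growth condition turns out to keep the number of components bounded, whereas ours lets it diverge. For dense designs, the original bound for the quadratic surface then needs enough measurements per curve, for instance of order $n^{1/8}$, and an example shows that it can fail otherwise.

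*Some key words:* Convergence rate; Functional data analysis; Local linear smoothing; Principal component; Quadratic regression.

## 1. Introduction

In functional quadratic regression, a scalar response depends on a random curve through a linear and a quadratic form. Yao & Müller (2010) introduced this model and estimated it from discrete noisy measurements. Their main result, Theorem 1, gives rates for the intercept, the slope function and the quadratic surface. Later work treats testing with fully observed curves (Horváth & Reeder, 2013), predictors of finite rank with functional errors (Chakraborty & Panaretos, 2017), robust estimators (Boente & Parada, 2022) and regularization schemes (Holzleitner & Pereverzyev, 2023). We know of no other proof of the original theorem.

Most of the original proof lies in other papers. Uniform rates for the smoothers come from the Fourier argument of Yao et al. (2005), extended by analogy to cross-covariances and fixed designs. Uniform rates for the eigenfunctions combine the resolvent argument of that paper with Hall & Hosseini-Nasab (2006). The estimated scores are handled by adapting Yao & Lee (2006). Sharper results on these ingredients are available (Li & Hsing, 2010; Zhang & Wang, 2016; Zhou et al., 2022; Yan & Yao, 2026), but the theorem does not need them.

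Our starting point is that the original bandwidth conditions make the factor $n^{-1/2}h^{-2}$ in the bounds at least of order $n^{-1/4}$. It is therefore enough to estimate the covariance functions at that rate in $L^2$. Because a local linear fit is a projection, one inequality bounds both its bias and the effect of estimating the mean. What remains is a second moment calculation. The argument is the same for all four smoothers and both designs, and it requires no limit for the local design matrix.

Several of the tools are familiar. Lower bounds for local design matrices are standard (Tsybakov, 2009, §1.6), and Lemma 2 below is the argument of Bosq (2000, Lemma 4.3). Passing from $L^2$ bounds to point values through the eigenvalue equation follows Yao et al. (2005), Li & Hsing (2010) and Holzmann & Wilk (2026). The final comparison of coefficients is that of Yao & Müller, written as one identity. The only results quoted without proof are textbook inequalities, including those of Weyl and of von Bahr & Esseen (1965).

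Our hypotheses are not word for word the original ones, which are incomplete. Appendix A1 lists the differences. Labels such as (A2.3), and our comments on them, refer to the manuscript of Yao & Müller as revised in April 2009. Their second theorem, on prediction, is not considered.

## 2. The Quadratic Model and its Normal Equations

Let $X$ be a process on $[0,1]$ with mean $\mu$ and covariance $G$, and put $X^c=X-\mu$. We identify kernels with integral operators, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product in one or two variables. Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and $\phi_1,\phi_2,\ldots$ be the eigenvalues and orthonormal eigenfunctions of $G$. Put $\xi_k=\langle X^c,\phi_k\rangle$ and $\tau_k=E\xi_k^4$. The model is

$$E(Y\mid X)=\alpha+\sum_k\beta_k\xi_k+\sum_{\ell\le k}\gamma_{k\ell}\xi_k\xi_\ell, \tag{1}$$

with square integrable parameter functions $\beta=\sum_k\beta_k\phi_k$ and $\gamma=\sum_{\ell\le k}\gamma_{k\ell}\,\phi_k\otimes\phi_\ell$. Symmetrizing $\gamma$ and its estimate can only reduce the error bounded below.

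Write $\mu_Y=EY$, $C_1(t)=E\{X^c(t)Y\}$ and $C_2(s,t)=E\{X^c(s)X^c(t)Y\}$. The normal equations of Yao & Müller are

$$\lambda_k\beta_k=\langle C_1,\phi_k\rangle,\qquad v_{k\ell}\gamma_{k\ell}=\langle C_2-\mu_YG,\ \phi_k\otimes\phi_\ell\rangle,\qquad \alpha=\mu_Y-\sum_k\gamma_{kk}\lambda_k, \tag{2}$$

where $v_{k\ell}=\lambda_k\lambda_\ell$ for $\ell<k$ and $v_{kk}=\tau_k-\lambda_k^2$. Suppose that $E\|X\|^4<\infty$, that third moments of the scores vanish, and that fourth moments factor as for independent variables. Then (2) follows on multiplying (1) by $1$, $\xi_k$ and $\xi_k\xi_\ell$ and taking expectations.

## 3. Estimation

For independent copies $(X_i,Y_i)$, $i=1,\ldots,n$, we observe $Y_i$ and $U_{ij}=X_i(T_{ij})+\varepsilon_{ij}$, $j=1,\ldots,N_i$. The errors are centred, independent and identically distributed. The errors, the design and the pairs $(X_i,Y_i)$ are mutually independent.

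In a sparse design the $N_i$ and $T_{ij}$ are random, and we set $\bar N=1$ and $\mathbb I_D=0$. In a dense design they are fixed, and we set $\bar N=n^{-1}\sum_iN_i$ and $\mathbb I_D=1$. The times of each subject are then ordered, with $\Delta_{ij}=T_{ij}-T_{i,j-1}$. We write $\Delta^*$ for the largest gap within any subject, including the gaps at $0$ and $1$.

Put $V_{ij}=U_{ij}-\mu(T_{ij})$ and $\hat V_{ij}=U_{ij}-\hat\mu(T_{ij})$. Four local linear smoothers are used, each pooling all subjects and using a kernel $\kappa_d$ in dimension $d$.

| Estimate | $d$ | Design points | Raw values | Bandwidth |
|---|---|---|---|---|
| $\hat\mu$ | 1 | $T_{ij}$ | $U_{ij}$ | $b^*$ |
| $\hat C_1$ | 1 | $T_{ij}$ | $\hat V_{ij}Y_i$ | $b$ |
| $\hat G$ | 2 | $(T_{ij},T_{il})$, $j\ne l$ | $\hat V_{ij}\hat V_{il}$ | $h^*$ |
| $\hat C_2$ | 2 | $(T_{ij},T_{il})$, $j\ne l$ | $\hat V_{ij}\hat V_{il}Y_i$ | $h$ |

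Let $\hat\lambda_k$ be the $k$th largest eigenvalue of $\hat G$ and $\hat\phi_k$ its unit eigenfunction, with $\langle\hat\phi_k,\phi_k\rangle\ge0$. The choice of sign does not affect $\hat\alpha$, $\hat\beta$ or $\hat\gamma$ below. For sparse designs put $\hat\tau_k=3\hat\lambda_k^2$. For dense designs put

$$\hat\tau_k=\frac1n\sum_i\hat\xi_{ik}^4,\qquad \hat\xi_{ik}=\sum_{j\ge2}\Delta_{ij}\hat V_{ij}\hat\phi_k(T_{ij}). \tag{3}$$

The coefficients $\hat\beta_k$ and $\hat\gamma_{k\ell}$ solve the first two equations in (2), with $\bar Y$ in place of $\mu_Y$ and all other quantities replaced by their estimates. With $K$ components, the estimators of Yao & Müller are

$$\hat\alpha=\bar Y-\sum_{k\le K}\hat\gamma_{kk}\hat\lambda_k,\qquad \hat\beta=\sum_{k\le K}\hat\beta_k\hat\phi_k,\qquad \hat\gamma=\sum_{\ell\le k\le K}\hat\gamma_{k\ell}\,\hat\phi_k\otimes\hat\phi_\ell. \tag{4}$$

## 4. Theoretical Properties

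Put $\delta_k=\min_{j\le k}(\lambda_j-\lambda_{j+1})$ and $\pi_k=1/\lambda_k+1/\delta_k$. The truncation errors are measured by

$$R_{\alpha,K}^2=\sum_{k>K}\lambda_k^2\sum_{k>K}\gamma_{kk}^2,\qquad R_{\beta,K}^2=\sum_{k>K}\beta_k^2,\qquad R_{\gamma,K}^2=\sum_{k>K}\sum_{\ell\le k}\gamma_{k\ell}^2 .$$

Conditions (B1)–(B5) are stated in Appendix A1. Limits of random quantities are in probability, and $c$ and $C$ denote positive constants.

**Theorem 1.** *Assume (B1)–(B3), with (B4) for sparse or (B5) for dense designs. Let $K=K(n)$, which may be random, satisfy*

$$\frac{\pi_K}{n^{1/4}\lambda_K^2}+\frac{\mathbb I_D}{\bar N\lambda_K}\to0. \tag{5}$$

*Then*

$$|\hat\alpha-\alpha|\le O_p\Big(n^{-1/4}\sum_{k\le K}\frac{\pi_k}{\lambda_k}+\frac{\mathbb I_DK}{\bar N}\Big)+R_{\alpha,K}, \tag{6}$$

$$\|\hat\beta-\beta\|\le O_p\Big(n^{-1/4}\sum_{k\le K}\frac{\pi_k}{\lambda_k}\Big)+R_{\beta,K}, \tag{7}$$

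$$\|\hat\gamma-\gamma\|\le O_p\Big(n^{-1/4}\sum_{\ell\le k\le K}\frac{\pi_k+\pi_\ell}{\lambda_k\lambda_\ell}+\frac{\mathbb I_D}{\bar N\lambda_K}\Big)+R_{\gamma,K}. \tag{8}$$

To recover the original form, put $r_n=n^{-1/2}h^{-2}$ and

$$A_n(K)=r_n\sum_{\ell\le k\le K}\frac{\pi_k+\pi_\ell}{\lambda_k\lambda_\ell},\qquad \tilde K=\inf\{j:\lambda_j-\lambda_{j+1}\le2\|\hat G-G\|^2\}-1 .$$

Yao & Müller assume that $K\le\tilde K$, that $A_n(\tilde K)\to0$, and, for dense designs, that $\tilde K^2=o(\bar N^{1/2})$. The following corollary covers these conditions, through case (i) when the design is dense.

**Corollary 1.** *Assume (B1)–(B3), with (B4) or (B5), and let $A_n(K)\to0$. For dense designs, assume also that $K^2=o(\bar N^{1/2})$ and that one of the following holds:*

*(i) $K\le\tilde K$ and $A_n(\tilde K)\to0$;*

*(ii) $\bar N\ge cn^{1/8}$;*

*(iii) $\lambda_K\ge cK^{-2}\bar N^{-1/2}$.*

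*Then*

$$\hat\alpha-\alpha=O_p\Big(r_n\sum_{k\le K}\frac{\pi_k}{\lambda_k^2}+\frac{\mathbb I_DK}{\bar N^{1/2}}+R_{\alpha,K}\Big), \tag{9}$$

$$\|\hat\beta-\beta\|=O_p\Big(r_n\sum_{k\le K}\frac{\pi_k}{\lambda_k}+R_{\beta,K}\Big), \tag{10}$$

$$\|\hat\gamma-\gamma\|=O_p\Big\{A_n(K)+\frac{\mathbb I_DK^2}{\bar N^{1/2}}+R_{\gamma,K}\Big\}. \tag{11}$$

Since $R_{\alpha,K}=o\{(\sum_{k>K}\gamma_{kk}^2)^{1/2}\}$ as $K\to\infty$, these are the three conclusions of the original theorem. The next result explains why we impose the growth condition at $K$ rather than at $\tilde K$, and why dense designs then need a further condition.

**Proposition 1.** *(a) Assume (B2) and (B3), with (B4) or (B5). If $A_n(\tilde K)\to0$, then $\lambda_j=\lambda_{j+1}$ for some $j$, so that $\tilde K$ is bounded. The same holds if $\|\hat G-G\|$ replaces its square in the definition of $\tilde K$.*

*(b) There is a Gaussian model with a dense design for which (B1)–(B3) and (B5) hold, $A_n(K)\to0$ and $K^2=o(\bar N^{1/2})$, but (11) fails.*

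The quantity $1/(\bar N\lambda_K)$ in (8) is the noise-to-signal ratio of the $K$th score within one curve. It plays a similar role in Zhou et al. (2022) and Yan & Yao (2026).

## Appendix

### A1. Technical Assumptions

Throughout, $a$ denotes the bandwidth of any one of the four smoothers, $d$ its dimension, and $m=n\bar N^d$.

**(B1)** Equations (2) hold. For sparse designs $\tau_k=3\lambda_k^2$, and for dense designs $\tau_k\ge(1+c)\lambda_k^2$.

**(B2)** The functions $\mu$, $G$, $C_1$ and $C_2$ are twice continuously differentiable, and $E\{(1+Y_i^2)(1+U_{ij}^4)\}\le C$.

**(B3)** The kernels are compactly supported Lipschitz densities, positive at the origin, with $\kappa_2(s,t)=\kappa_2(t,s)$. Each bandwidth satisfies $na^{2d+2}\to\infty$ and $na^{2d+4}=O(1)$.

**(B4)** The $N_i$ are independent copies of a variable $N$ with $EN^4<\infty$ and $\mathrm{pr}(N\ge2)>0$. Independently of them, the $T_{ij}$ are independent and have a common density bounded away from zero.

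**(B5)** We have $N_i\le C\bar N$, $\Delta^*\le C/\bar N$ and $E|U_{ij}|^{16/3}\le C$. The paths of $X$ are absolutely continuous, with $E(\|X\|^4+\|X'\|^4)<\infty$. The design fills the domain, in the following sense.

> (F) For each $\eta>0$ there is $c>0$ such that, for large $n$, every cube of side $\eta a$ in $[0,1]^d$ contains at least $cma^d$ design points, counted with multiplicity.

The bandwidth rates are those of the original (A2.1). We do not use its comparisons between bandwidths, the Fourier condition (A2.2), or the bounds on $\phi_k'$ in (A3.3). The other differences are as follows; we do not claim that the added conditions are minimal.

1. *Normal equations.* The original proof starts from (2), but (A1) restricts only pairs of scores and does not imply (2). For example, take three pairwise independent normal scores with a positive product, and let $Y=\xi_2\xi_3$. Then $\beta_1=0$ but $E(\xi_1Y)>0$. The condition $\tau_k=3\lambda_k^2$ appears in §3·1 of the original. The lower bound on $\tau_k$ is used there tacitly, in treating $v_{kk}$ as being of order $\lambda_k^2$.

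2. *Smoothness.* We assume smoothness of the functions being estimated, in place of the conditions on densities in (A3.2) and (A4.2). The conditions on the value at the origin and on symmetry in (B3) ensure that the fits exist at the boundary and that $\hat G$ is self-adjoint.

3. *Moments.* The original states no moment condition on $Y$ or $N$, and only fourth moments of $U_{ij}$. Without more, neither $\bar Y$ nor an average of fourth powers has a guaranteed rate, and a few subjects may supply most of the pairs. The moment in (B2) gives the raw values of $\hat C_2$ a finite variance.

4. *Dense designs.* Condition (F) replaces the bound on pooled spacings in (A3.1), which does not ensure that $\hat C_2$ exists. If $T_{ij}=\{j-i/(n+1)\}/\bar N$, all pairs lie on the lines $s-t\in\mathbb Z/\bar N$, and some windows are empty when $\bar Nh\to0$. Condition (F) holds whenever $\Delta^*=o(a)$. For a grid common to all subjects, (A3.1) gives $\Delta^*=o(n^{-1/4})$, so both (F) and case (ii) of Corollary 1 follow from the original assumptions.

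### A2. Proofs of the Rates

Write $A\lesssim B$ if $A\le M_nB$ with probability tending to one, where $M_n=O_p(1)$ does not depend on $i$, $k$, $\ell$, $t$ or $K$. For dense designs let

$$I_i(f)=\sum_{j\ge2}\Delta_{ij}f(T_{ij}),\qquad \|f\|_i^2=I_i(f^2).$$

For a kernel $F$, let $\|F\|_i^2=I_i\{\int F(\cdot,t)^2dt\}$. We regard $V_i=(V_{ij})_j$ as a function on the grid of subject $i$.

**Lemma 1.** *Under (B2) and (B3), with (B4) or (B5),*

$$\sup_t|\hat\mu(t)-\mu(t)|+\|\hat G-G\|+\|\hat C_1-C_1\|+\|\hat C_2-C_2\|\lesssim n^{-1/4}.$$

*For dense designs, also $\|\hat G-G\|_i\lesssim n^{-1/4}+n^{-1/6}\bar N^{-1/2}$.*

*Proof.* Consider any one of the smoothers, with target $f$, design points $t_p$ and raw values $Z_p$. Its value $\hat f(t)$ is the first coordinate of $S(t)^{-1}\sum_pw_px_pZ_p$, where

$$w_p(t)=\frac{\kappa_d\{(t_p-t)/a\}}{ma^d},\qquad x_p(t)=\begin{pmatrix}1\\(t_p-t)/a\end{pmatrix},\qquad S(t)=\sum_pw_px_px_p^{T}.$$

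*The design matrix.* For sparse designs and each fixed $\eta$, the count in (F) holds with probability tending to one. To see this, divide $[0,1]^d$ into $O(a^{-d})$ equal cells of side at most $\eta a/2$. The number of subjects with $N_i\ge d$ whose first $d$ times form a point in a given cell is binomial, with mean at least $cna^d$. By Chebyshev's inequality, the probability that some cell receives less than half its mean is $O(n^{-1}a^{-2d})=o(1)$.

Choose $r>0$ so that $\kappa_d\ge c$ on $[-r,r]^d$. For small $a$ and every $t\in[0,1]^d$, one of the $2^d$ cubes $Q\subset[-r,r]^d$ of side $r$ with a vertex at $0$ satisfies $t+aQ\subset[0,1]^d$. Let $\theta$ be a unit vector. By equivalence of norms, the affine function $\theta_0+\theta_1u_1+\cdots+\theta_du_d$ has modulus at least a fixed $c_0>0$ somewhere on $Q$. Being 1-Lipschitz, it has modulus at least $c_0/2$ on a subcube of a fixed side $\eta$. Hence (F) gives $\theta^TS(t)\theta\ge c$ for all $t$ and $\theta$. In particular, $\hat f$ exists and is continuous.

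*The basic inequality.* Write $Z_p=f(t_p)+e_p+z_p$, where $z_p$ is the change in the raw value caused by using $\hat\mu$ instead of $\mu$. Given the design, the $e_p$ are centred and independent between subjects, and (B2) gives $Ee_p^2\le C$. Put $g(t)=\sum_pw_px_pe_p$.

A weighted least squares fit is a projection, so the coefficient vector $\theta$ fitted to any values $y_p$ satisfies

$$c|\theta|^2\le\theta^TS\theta\le\sum_pw_py_p^2 .$$

Take $y_p=z_p+f(t_p)-f(t)-\nabla f(t)^T(t_p-t)$. The Taylor remainder is $O(a^2)$ whenever $w_p>0$, and affine functions are fitted exactly. Therefore

$$|\hat f(t)-f(t)|^2\lesssim|g(t)|^2+\sum_pw_p(t)(a^4+z_p^2). \tag{12}$$

*The noise term.* The function $g$ is Lipschitz and compactly supported on $\mathbb R^d$. Different subjects contribute uncorrelated terms to it, and subject $i$ contributes at most $N_i^d$ terms. The Cauchy–Schwarz inequality within each subject gives

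$$E\int_{\mathbb R^d}\big(|g|^2+a^2|\partial_1g|^2\big)\le\frac{C\sum_iEN_i^{2d}}{m^2a^d}\le\frac C{na^d}.$$

Integrating $\partial_1|g|^2$ in the first coordinate, we obtain the one-dimensional Sobolev bound

$$\sup_{s}\int|g(s,t)|^2dt\le2\Big(\int_{\mathbb R^d}|g|^2\int_{\mathbb R^d}|\partial_1g|^2\Big)^{1/2}\lesssim\frac1{na^{d+1}}\lesssim n^{-1/2}. \tag{13}$$

For $d=1$, the left side is to be read as $\sup_s|g(s)|^2$.

*Conclusion.* There are $O_p(m)$ design points, and $a^{d+2}=O(n^{-1/2})$ by (B3). For $\hat\mu$ we have $z_p=0$ and $w_p\le C/(ma)$, so the sum in (12) is $\lesssim a^3\lesssim n^{-1/2}$. This proves the bound for $\hat\mu$.

For the other three smoothers it follows that

$$|z_p|\lesssim n^{-1/4}(1+|Y_i|)(1+|V_{ij}|+|V_{il}|),$$

with $V_{il}$ omitted when $d=1$. Markov's inequality gives $m^{-1}\sum_p(a^4+z_p^2)\lesssim n^{-1/2}$. Integrating (12), and using (13) and $\int w_p\le1/m$, proves the $L^2$ bounds.

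Finally, $I_i$ gives mass at most $L+\Delta^*$ to an interval of length $L$, so $I_i\{\int w_p(\cdot,t)dt\}\le C(1+\Delta^*/a)/m$. Applying $I_i$ in the first coordinate of (12) and integrating in the second gives

$$\|\hat G-G\|_i^2\lesssim n^{-1/2}\{1+1/(\bar Nh^*)\}\lesssim n^{-1/2}+n^{-1/3}/\bar N.\qquad\square$$

**Lemma 2.** *Under the conditions of Lemma 1, if $n^{-1/4}\pi_K\to0$, then for all $k\le K$*

$$|\hat\lambda_k-\lambda_k|\lesssim n^{-1/4},\qquad 1/\hat\lambda_k\lesssim1/\lambda_k,\qquad\|\hat\phi_k-\phi_k\|\lesssim n^{-1/4}\pi_k .$$

*Proof.* Put $D=\|\hat G-G\|$. Weyl's inequality for compact self-adjoint operators gives $|\hat\lambda_k-\lambda_k|\le D$. With probability tending to one, $D\le\delta_K/2\le\lambda_K/2$, which proves the first two bounds.

On that event, $\hat\lambda_k$ is at distance at least $\delta_k/2$ from the spectrum of $G$ restricted to $\phi_k^\perp$. Since $\|(G-\hat\lambda_k)\hat\phi_k\|=\|(G-\hat G)\hat\phi_k\|\le D$, the component of $\hat\phi_k$ orthogonal to $\phi_k$ has norm at most $2D/\delta_k$. Thus $\|\hat\phi_k-\phi_k\|\le2\sqrt2D/\delta_k$. $\square$

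The next lemma is needed only for dense designs.

**Lemma 3.** *Assume (B2), (B3), (B5) and (5). Put $s_k=1/(\bar N\lambda_k)$ and $u_k=n^{-1/4}\pi_k/\lambda_k^2+s_k$. Then $|\hat\tau_k/\tau_k-1|\lesssim u_k$ for all $k\le K$.*

*Proof.* The $u_k$ increase with $k$ and $u_K\to0$, so only indices with $s_k\le1$ need be considered. Put $\tilde\xi_{ik}=I_i(V_i\phi_k)$ and $\tilde\tau_k=n^{-1}\sum_i\tilde\xi_{ik}^4$. We compare $\tau_k$, $E\tilde\tau_k$, $\tilde\tau_k$ and $\hat\tau_k$ in turn, using $\lambda_k^2\le\tau_k$ throughout.

For absolutely continuous $f$,

$$\Big|I_i(f)-\int f\Big|\le\Delta^*\Big(\int|f'|+2\sup|f|\Big)\le3\Delta^*\int(|f|+|f'|). \tag{14}$$

Differentiating $\lambda_k\phi_k=E(\xi_kX)$ gives $\|\phi_k'\|\le C\lambda_k^{-1/2}$. Hence (14) with $f=\phi_k^2$ gives $\|\phi_k\|_i\le C$.

Write $\tilde\xi_{ik}=\xi_{ik}+q+\zeta$, where $q=I_i(X_i^c\phi_k)-\xi_{ik}$ and $\zeta=\sum_{j\ge2}\Delta_{ij}\phi_k(T_{ij})\varepsilon_{ij}$. The squared coefficients of $\zeta$ sum to at most $\Delta^*\|\phi_k\|_i^2$. This fact and (14) give

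$$(Eq^4)^{1/4}\le Cs_k\lambda_k^{1/2},\qquad(E\zeta^4)^{1/4}\le Cs_k^{1/2}\lambda_k^{1/2}.$$

In the expansion of $(\xi_{ik}+q+\zeta)^4$, the terms linear in $\zeta$ have mean zero. Every other term except $\xi_{ik}^4$ contains $q$ or $\zeta^2$. By Hölder's inequality,

$$|E\tilde\tau_k-\tau_k|\le Cs_k\tau_k. \tag{15}$$

Next, $|\tilde\xi_{ik}|\le C\|V_i\|_i$, and Jensen's inequality gives $E\|V_i\|_i^{16/3}\le C$. The inequality of von Bahr & Esseen (1965) states that $E|\sum_iW_i|^p\le2\sum_iE|W_i|^p$ for independent centred $W_i$ and $1\le p\le2$. With $p=4/3$ it gives $E|\tilde\tau_k-E\tilde\tau_k|\le Cn^{-1/4}$. Multiplying by $\lambda_k$ and summing over the indices under consideration, we find by Markov's inequality that, simultaneously for all of them,

$$|\tilde\tau_k-E\tilde\tau_k|\lesssim n^{-1/4}/\lambda_k\le u_k\tau_k. \tag{16}$$

Finally, the eigenvalue equations give the pointwise identity

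$$\hat\lambda_k(\hat\phi_k-\phi_k)=(\hat G-G)\hat\phi_k+G(\hat\phi_k-\phi_k)+(\lambda_k-\hat\lambda_k)\phi_k .$$

As the kernel $G$ is bounded, Lemmas 1 and 2 yield

$$\|\hat\phi_k-\phi_k\|_i\lesssim B_k,\qquad B_k=(n^{-1/4}\pi_k+n^{-1/6}\bar N^{-1/2})/\lambda_k .$$

Therefore

$$|\hat\xi_{ik}-\tilde\xi_{ik}|=\big|I_i\{\hat V_i(\hat\phi_k-\phi_k)\}+I_i\{(\mu-\hat\mu)\phi_k\}\big|\lesssim(1+\|V_i\|_i)B_k,$$

and Minkowski's inequality gives

$$|\hat\tau_k^{1/4}-\tilde\tau_k^{1/4}|\lesssim B_k. \tag{17}$$

Here $B_k/\tau_k^{1/4}\le n^{-1/4}\pi_k\lambda_k^{-3/2}+(s_kn^{-1/3}\lambda_k^{-2})^{1/2}\lesssim u_k$. Since $u_K\to0$, (15)–(17) prove the lemma. $\square$

*Proof of Theorem 1.* Each of the first two equations in (2) has the form $v\theta=\langle F,\psi\rangle$. Here $F$ is $C_1$ or $C_2-\mu_YG$, and $\psi$ is $\phi_k$ or $\phi_k\otimes\phi_\ell$. The estimates satisfy the same equation with hats, so

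$$\hat v(\hat\theta-\theta)=\langle\hat F-F,\hat\psi\rangle+\langle F,\hat\psi-\psi\rangle-\theta(\hat v-v).$$

Lemma 1 and $\bar Y-\mu_Y=O_p(n^{-1/2})$ give $\|\hat F-F\|\lesssim n^{-1/4}$.

By Lemma 2, both $\|\hat\psi-\psi\|$ and $|\hat v/v-1|$ are $\lesssim n^{-1/4}(\pi_k+\pi_\ell)$, where we take $\ell=k$ for $\beta_k$. The one exception is $v_{kk}$ in a dense design. There (B1) gives $v_{kk}\ge c\tau_k$, so Lemmas 2 and 3 give $|\hat v_{kk}/v_{kk}-1|\lesssim u_k$.

In every case $\hat v/v\to1$ uniformly by (5), the coefficients $\theta$ are bounded, and $v_{k\ell}\ge c\lambda_k\lambda_\ell$. Dividing by $\hat v$ gives

$$|\hat\beta_k-\beta_k|\lesssim\frac{\pi_k}{n^{1/4}\lambda_k},\qquad|\hat\gamma_{k\ell}-\gamma_{k\ell}|\lesssim\frac{\pi_k+\pi_\ell}{n^{1/4}\lambda_k\lambda_\ell}+\frac{\mathbb I_D1_{\{k=\ell\}}|\gamma_{kk}|}{\bar N\lambda_k}. \tag{18}$$

Now write $\sum\hat\theta\hat\psi-\sum\theta\psi=\sum(\hat\theta-\theta)\hat\psi+\sum\theta(\hat\psi-\psi)$, with sums over the retained indices. The $\hat\psi$ are orthonormal and $\sum_k\gamma_{kk}^2<\infty$, so the last term in (18) contributes $\lesssim\mathbb I_D/(\bar N\lambda_K)$ to the norm. The triangle inequality for the other terms gives (7) and (8).

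For the intercept,

$$\hat\alpha-\alpha=\bar Y-\mu_Y-\sum_{k\le K}\{(\hat\gamma_{kk}-\gamma_{kk})\hat\lambda_k+\gamma_{kk}(\hat\lambda_k-\lambda_k)\}+\sum_{k>K}\gamma_{kk}\lambda_k .$$

Apply (18) and Lemma 2 to the first sum, and the Cauchy–Schwarz inequality to the second. This gives (6). $\square$

*Proof of Corollary 1.* Since $nh^8=O(1)$, we have $n^{-1/4}=O(r_n)$, and hence $n^{-1/4}\pi_K/\lambda_K^2\lesssim A_n(K)$. For dense designs it remains to show that

$$1/(\bar N\lambda_K)\lesssim K^2\bar N^{-1/2}+A_n(K),$$

because (5) then holds and (6)–(8) imply (9)–(11).

Under (iii) this is immediate. Under (i), the proof of Proposition 1(a) below shows that $\lambda_K$ is bounded away from zero, so (iii) holds. Under (ii), considering $\lambda_K\ge\bar N^{-1/2}$ and $\lambda_K<\bar N^{-1/2}$ separately gives

$$1/(\bar N\lambda_K)\le\bar N^{-1/2}+\bar N^{-2}\lambda_K^{-3}\lesssim\bar N^{-1/2}+A_n(K).\qquad\square$$

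### A3. The Conditions on the Number of Components

*Proof of Proposition 1.* (a) Suppose that every $\delta_k$ is positive, and consider the sample sizes $n_k=\lceil(\delta_k\lambda_k)^{-4}\rceil$. Along this sequence, Lemma 1 shows that $\|\hat G-G\|$ and its square are $o_p(\delta_k)$. Thus $\tilde K\ge k$ with probability tending to one, and then

$$A_{n_k}(\tilde K)\ge\frac{c\,n_k^{-1/4}}{\delta_k\lambda_k^2}\ge\frac{c'}{\lambda_k}\to\infty,$$

a contradiction. Hence there is a least $j$ with $\lambda_j=\lambda_{j+1}$. It follows that $\tilde K<j$, and $\lambda_K\ge\lambda_{j-1}>0$ for $1\le K\le\tilde K$.

(b) Let $X$ be centred and Gaussian, with $\phi_k(t)=\sqrt2\sin(k\pi t)$ and $\lambda_k=2^{-k}$. Let the errors be standard normal, and let $Y=\sum_k\xi_k^2/k$. It suffices to consider $n=M^2$ with $M$ an integer. Put $K=\lfloor(\log n)^{1/2}\rfloor$ and $J=K^6$.

Index the subjects by $(u,v)\in\{1,\ldots,M\}^2$, and observe subject $(u,v)$ at the times

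$$(j-u/M)/J,\qquad\{j-(v-\tfrac12)/M\}/J\qquad(j=1,\ldots,J).$$

Then $\bar N=2K^6$. The pooled pairs contain a lattice of mesh $1/(MJ)$, and the pooled times contain such a lattice with multiplicity $M$, so (F) holds. With any kernels and bandwidths satisfying (B3), conditions (B1), (B2) and (B5) hold and $A_n(K)=O(n^{-1/7})$. The right side of (11) is therefore $O_p(K^{-1/2})$.

Take $k=\lceil K^{1/4}\rceil$. The proofs of (17) and of the first inequality in (16) use only Lemmas 1 and 2, the moment conditions and the bound $\|\phi_k\|_i\le C$, all of which hold here. They give $\hat\tau_k=E\tilde\tau_k+O_p(n^{-1/7})$.

By (14), $\|\phi_k\|_i\to1$ uniformly in $i$. The Cauchy–Schwarz inequality then gives

$$E\zeta^2=\sum_{j\ge2}\Delta_{ij}^2\phi_k(T_{ij})^2\ge\|\phi_k\|_i^4/(2\bar N)\ge c/\bar N,$$

so $E\tilde\tau_k\ge c\bar N^{-2}$. Since $4^{-k}=o(\bar N^{-2})$, the denominator $\hat\tau_k-\hat\lambda_k^2$ of $\hat\gamma_{kk}$ exceeds $c\bar N^{-2}$ with probability tending to one. Its numerator is $2\cdot4^{-k}/k+O_p(n^{-1/7})$. Hence $\hat\gamma_{kk}=o_p(1/k)$, and

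$$\|\hat\gamma-\gamma\|\ge|\langle\hat\gamma-\gamma,\hat\phi_k\otimes\hat\phi_k\rangle|=\{1+o_p(1)\}/k .$$

This is of order $K^{-1/4}$, so (11) fails. $\square$
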